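\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\hO}{\widehat{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\BDG}{BDG}
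\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{\bf The Exact Rank Threshold for Robustness to Monotone Adversaries in Low-rank Orthogonal Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling proved that the rank-$p$ Burer--Monteiro factorization for $\Od(d)$-synchronization has a benign landscape when the certificate matrix has condition number at most $(p+d-2)/(2d)$, and that for $d=1$ this guarantee survives every monotone adversary. We determine how far this robustness extends to $d\geq2$. Here a monotone adversary adds measurements that agree with the optimal solution, with positive semidefinite $d\times d$ weights of any magnitude. Suppose the original data satisfy Ling's condition and the number $n$ of group elements is large enough in terms of $d$, $p$ and a parameter $\rho\geq1$. Then the landscape stays benign under all adversaries whose weights have condition number at most $\rho$ if and only if
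\[
p\ \geq\ d+2+(d-1)\,\frac{2\rho(\rho-1)}{3\rho-1}.
\]
In particular, the known threshold $d+2$ for noiseless synchronization on connected graphs fails under arbitrarily small anisotropy. With no bound on $\rho$, an adversary can create a spurious local minimizer in the noiseless complete instance whenever $d<p\leq n/8$. It can create a nondegenerate one in any certified instance whenever $d<p\leq\sqrt{d(d+1)n}-5d(d+1)$. For fixed $d$, these two ranges are optimal up to a constant factor and an additive constant, respectively.
\end{abstract}

\noindent\textbf{MSC numbers}: 90C26, 90C22, 90C35, 34C15

\section{Introduction}

In orthogonal group synchronization, we are given a symmetric matrix $A\in\RR^{nd\times nd}$ whose $d\times d$ blocks are noisy, and possibly weighted, observations of the products
\[
O_iO_j^{\top},\qquad O_1,\dots,O_n\in\Od(d),
\]
and we wish to estimate the $O_i$. This paper asks whether additional correct information can damage the standard nonconvex method for the problem, and how much overparameterization prevents the damage.

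\paragraph{Convex relaxation and low-rank factorization}
The semidefinite relaxation (SDR) of the least squares problem is
\begin{equation}\label{eq:sdr}
\max\ \lag A,X\rag\quad\text{s.t.}\quad X\succeq0,\ \ X_{ii}=I_d.
\end{equation}
Let $\BDG$ symmetrize the diagonal blocks of a matrix and set the other blocks to zero. We call a data matrix $A_M$ \emph{certified at} $\hO\in\Od(d)^n\subset\RR^{nd\times d}$ if
\[
L_M:=\BDG(A_M\hO\hO^{\top})-A_M\succeq0,\qquad L_M\hO=0,\qquad\lambda_{d+1}(L_M)>0,
\]
where eigenvalues are listed in increasing order. By duality, $\hO\hO^{\top}$ is then the unique solution of~\eqref{eq:sdr} for $A_M$. The Burer--Monteiro factorization~\cite{BM03} replaces~\eqref{eq:sdr} with
\begin{equation}\label{eq:bm}
\min_{S_i\in\St(p,d)}\ -\tfrac12\lag A,SS^{\top}\rag,\qquad\St(p,d)=\{Y\in\RR^{d\times p}:YY^{\top}=I_d\},
\end{equation}
where $S\in\RR^{nd\times p}$ stacks the $S_i$. A local minimizer that is not global is \emph{spurious}, and the landscape is \emph{benign} if there is none.

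\paragraph{Optimization landscape}
The landscape is benign for almost every $A$ once $p(p+1)>nd(d+1)$~\cite{BVB20}. For unstructured data this rank is essentially necessary~\cite{WW20}, and exceptional Max-Cut instances need rank linear in $n$~\cite{OSV22}. Synchronization data usually behave much better. Ling~\cite[Theorem 2.8]{L23} showed that a certified instance is benign if
\begin{equation}\label{eq:ling}
\frac{\lambda_{\max}(L_M)}{\lambda_{d+1}(L_M)}\ \leq\ \frac{p+d-2}{2d}.
\end{equation}
For $d=1$, the sharp condition is that this ratio be less than $p$~\cite{EW24,M25}. For $d\geq2$, the paper~\cite{L26} improves the constant in~\eqref{eq:ling} and gives non-optimal second-order critical points at ratio $2p/(d+1)$. For exact measurements with positive scalar weights on a connected graph, McRae and Boumal~\cite{MB23} proved that $p\geq d+2$ suffices. This improves~\cite{MTG20} and is optimal by~\cite{M21}.

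\paragraph{Monotone adversaries}
A monotone adversary~\cite{FK01} replaces $A_M$ with $A_M+\Delta$, where every block of $\Delta$ favors the solution. That is, $\lag\Delta_{ij},X_{ij}\rag$ is maximized over all feasible blocks, $\|X_{ij}\|\leq1$, at $X_{ij}=\hO_i\hO_j^{\top}$. The trace of a matrix equals its nuclear norm exactly when the matrix is symmetric positive semidefinite. Ignoring the irrelevant diagonal blocks, the monotone adversaries are therefore
\begin{equation}\label{eq:adv}
\Delta_{ij}=\hO_iW_{ij}\hO_j^{\top},\qquad W_{ij}=W_{ji}=W_{ij}^{\top}\succeq0\qquad(i\neq j).
\end{equation}
The SDR is immune to them: $\hO\hO^{\top}$ remains its unique solution.

For $d=1$ the weights are nonnegative numbers. Rank two is then not robust~\cite{LXB19}, but Ling~\cite[Theorem 2.6]{L23} proved that under~\eqref{eq:ling} no monotone adversary creates a spurious local minimizer; see also~\cite{MABB24}. For $d\geq2$ the weights are matrices. Such weights arise when point clouds are registered from partial overlaps~\cite{CKS15}, and matrix weights also model direction-dependent uncertainty in rotation averaging~\cite{OLMZ25}. Since~\eqref{eq:ling} is valid for every $d$, we ask:
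\[
\text{\em For $d\geq2$, which ranks make the factorization robust to monotone adversaries?}
\]

The answer is governed by the anisotropy of the individual weights. Under~\eqref{eq:ling} and for large $n$, we find the exact threshold when each weight has condition number at most $\rho$. It equals $d+2$ at $\rho=1$ and grows like $\frac23(d-1)\rho$. Without such a bound, the required rank grows with $n$ as it does for arbitrary data matrices. Thus Ling's robustness theorem is false for every $d\geq2$ with unrestricted adversaries, and we identify the restriction that restores it. The counterexamples in~\cite{WW20,OSV22,EW24,L26} are free to choose the data matrix, whereas ours only add correct measurements. Such additions are known to harm nonconvex matrix completion~\cite{CG18}. For synchronization, we know of no earlier example at any rank $p\geq d+2$.

\section{Main theorems}

Throughout, $p>d\geq2$ and $n\geq2$. We write $\|Z\|_W^2=\Tr(Z^{\top}WZ)$ for $W\succeq0$, and $e_k$ for the standard basis vectors. For $\rho\geq1$, define the closed convex cone
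\[
\cC_\rho=\{W\in\RR^{d\times d}:\ W=W^{\top}\succeq0,\ \lambda_{\max}(W)\leq\rho\,\lambda_{\min}(W)\}.
\]
A \emph{$\rho$-adversary} is an adversary~\eqref{eq:adv} with all $W_{ij}\in\cC_\rho$. As in~\cite{L23}, the weights may vanish or be arbitrarily large. A local minimizer $S$ is \emph{nondegenerate} if it has rank $p$ and the kernel of its Riemannian Hessian consists only of the global rotations $S\Omega$ with $\Omega^{\top}=-\Omega$.

\subsection{Theorem for bounded anisotropy}

Let
\[
p_*(d,\rho):=d+2+(d-1)\,\frac{2\rho(\rho-1)}{3\rho-1}.
\]

\begin{theorem}[\bf Exact rank threshold]\label{thm:main}
Let $A_M$ be certified at $\hO$.
\begin{enumerate}
\item[(a)] Suppose~\eqref{eq:ling} holds, $\rho\geq1$ and $p\geq p_*(d,\rho)$. Then for every $\rho$-adversary $\Delta$, every second-order critical point of~\eqref{eq:bm} with $A=A_M+\Delta$ satisfies $SS^{\top}=\hO\hO^{\top}$.
\item[(b)] Suppose $\rho>1$ and $d<p<p_*(d,\rho)$. There is $n_0$, depending only on $(d,p,\rho)$, such that if $n\geq n_0$, then some $\rho$-adversary creates a nondegenerate spurious local minimizer.
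\end{enumerate}
\end{theorem}

Condition~\eqref{eq:ling} already forces $p\geq d+2=p_*(d,1)$, so scalar weights cost no additional rank. Part (b) assumes nothing about the spectrum of $L_M$ beyond certification. Hence no stronger hypothesis on the original data can lower the threshold. For $d=3$ and $\rho=1,2,10,100$, the values of $\lceil p_*\rceil$ are $5,7,18,138$.

\paragraph{Example: Kuramoto model with matrix couplings.}
Noiseless weighted synchronization amounts to minimizing
\begin{equation}\label{eq:energy}
E_W(S)=\sum_{i<j}\|S_i-S_j\|_{W_{ij}}^2,\qquad S_i\in\St(p,d).
\end{equation}
For scalar weights, its gradient flow is the high-dimensional Kuramoto model of~\cite{MTG20}. We call $S$ \emph{synchronized} if all $S_i$ are equal.

\begin{corollary}\label{cor:graph}
Let $\rho>1$. If $p\geq p_*(d,\rho)$, then on every connected graph with edge weights in $\cC_\rho\setminus\{0\}$, all second-order critical points of~\eqref{eq:energy} are synchronized. If $d<p<p_*(d,\rho)$, then some such graph has a nondegenerate local minimizer that is not synchronized.
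\end{corollary}

Since $p_*(d,\rho)>d+2$ for all $\rho>1$, the theorem of~\cite{MB23} at rank $d+2$ tolerates no anisotropy uniformly over graphs.

\paragraph{Example: $\Od(d)$-synchronization with Gaussian noise.}
Let $A_M$ be $OO^{\top}$ plus $\sigma$ times a symmetric standard Gaussian matrix. The proof of~\cite[Corollary 2.9]{L23} shows that, with high probability, $A_M$ is certified at the least squares estimator $\hO$ and satisfies~\eqref{eq:ling}, provided
\[
\sigma\leq\frac{p-d-2}{p+3d-2}\cdot\frac{\sqrt n}{C\sqrt d\,(\sqrt d+4\sqrt{\log n})}
\]
for a suitable constant $C$. On that event and for large $n$, the landscape withstands all $\rho$-adversaries aligned with $\hO$ exactly when $p\geq p_*(d,\rho)$.

\subsection{Theorem for unrestricted adversaries}

Theorem~\ref{thm:main} shows that no rank independent of $n$ withstands all monotone adversaries. The next result gives the dependence on $n$.

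\begin{theorem}[\bf Unrestricted adversaries]\label{thm:unres}
Let $p>d\geq2$.
\begin{enumerate}
\item[(a)] If $p\leq n/8$, then some monotone adversary creates a spurious local minimizer in the noiseless complete instance $A_M=OO^{\top}$.
\item[(b)] If
\begin{equation}\label{eq:count}
n\geq8p+\frac{(p+d/2)^2}{d(d+1)},
\end{equation}
then for every certified $A_M$, some monotone adversary creates a nondegenerate spurious local minimizer. Condition~\eqref{eq:count} holds whenever $p\leq\sqrt{d(d+1)n}-5d(d+1)$.
\end{enumerate}
\end{theorem}

Both parts are nearly optimal, even among arbitrary data matrices. Every $A$ is benign for $p\geq nd$~\cite[Corollary 3.2]{BVB20}, so (a) is sharp up to the factor $8d$. If $p\geq\sqrt{d(d+1)n}$, then almost every $A$ is benign~\cite[Theorem 1.4]{BVB20}. A nondegenerate spurious minimizer persists on an open set of data matrices, so none exists at such ranks. Hence (b) is sharp up to the additive term $5d(d+1)$.

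\paragraph{Example: point cloud registration.}
Suppose clouds $i$ and $j$ observe a common landmark $a\in\RR^d$ exactly, as $O_ia$ and $O_ja$. Adding this correspondence to the least squares objective adds $O_iaa^{\top}O_j^{\top}$ to $A_{ij}$. For noiseless data, every adversary~\eqref{eq:adv} therefore consists of at most $d$ exact correspondences per pair of clouds. The condition number of $W_{ij}$ is the squared condition number of the matrix of these landmarks. By Theorem~\ref{thm:unres}, error-free correspondences alone can force a rank linear in the number of clouds.

\medskip
Two questions are left open. Our adversaries use large weights, and we do not determine the threshold when their magnitude is also limited. Also, the proof of Theorem~\ref{thm:main}(b) gives no explicit bound on $n_0$.

\section{Proofs}

Replacing $S_i$ with $\hO_i^{\top}S_i$, we assume $\hO_i=I_d$. The global minimizers for $A_M+\Delta$ are then the synchronized points. Define $L_W$ by $(L_WY)_i=\sum_{j\neq i}W_{ij}(Y_i-Y_j)$, so that $E_W(Y)=\lag L_W,YY^{\top}\rag$. Up to a constant, the objective~\eqref{eq:bm} is $\frac12\lag L,SS^{\top}\rag$ with $L=L_M+L_W$.

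We use the standard optimality conditions~\cite{BVB20}. A matrix $V$ is tangent at $S$ if every $V_iS_i^{\top}$ is skew-symmetric. The projection onto the tangent space at $S_i$ is $\Proj_{S_i}(Z)=Z-\frac12(ZS_i^{\top}+S_iZ^{\top})S_i$. The point $S$ is critical if $LS=\BDG(LSS^{\top})S$, and the Hessian form is
\[
H_L(V)=\lag L-\BDG(LSS^{\top}),VV^{\top}\rag .
\]
A critical point is second-order critical if $H_L\geq0$ on tangent vectors.

\begin{lemma}\label{lem:transfer}
Suppose $E_W$ has a nondegenerate local minimizer that is not synchronized. Then for every certified $A_M$ and all large $t$, the adversary with weights $tW_{ij}$ creates a nondegenerate spurious local minimizer.
\end{lemma}
\begin{proof}
The group $\Od(p)$ acts freely on points of rank $p$. On the quotient, the given minimizer has a positive definite Hessian. By the implicit function theorem, the function $\lag L_W+t^{-1}L_M,SS^{\top}\rag$ has a nearby minimizer with the same property when $t$ is large. That point is not synchronized, so it is spurious.
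\end{proof}

Both parts of Theorem~\ref{thm:main} use the vector fields
\begin{equation}\label{eq:field}
V_\Phi^{\alpha,\beta}(S)=\alpha\,\Phi(I_p-S^{\top}S)+\beta\,(\Phi-S\Phi^{\top}S),\qquad S\in\St(p,d),\ \ \Phi\in\RR^{d\times p}.
\end{equation}
They are tangent because $V_\Phi^{\alpha,\beta}(S)S^{\top}=\beta(\Phi S^{\top}-S\Phi^{\top})$. The case $\alpha=\beta=\frac12$ is $\Proj_S(\Phi)$, as in~\cite{MTG20}. The case $\alpha=0$ is due to~\cite{MB23}, and the idea of optimizing over such a family appears in~\cite{L26}. Put
\[
r=(p-d)(\alpha+\beta)^2+2(d-1)\beta^2,\qquad c_1=2\alpha^2+\beta^2,\qquad c_2=4\alpha\beta+d\beta^2 .
\]

\begin{lemma}\label{lem:edge}
Let $\Phi$ have i.i.d.\ standard normal entries and let $V=V_\Phi^{\alpha,\beta}$. For $S,S'\in\St(p,d)$, put $X=SS'^{\top}$, $Z=I_d-X$ and $D=\frac12(Z+Z^{\top})\succeq0$. Then $\E\,V(S)V(S)^{\top}=rI_d$. Moreover, for $W\succeq0$ we have $\|S-S'\|_W^2=2\lag W,D\rag$ and
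\[
\tfrac12\,\E\|V(S)-V(S')\|_W^2=c_1\Tr W\,\Tr D+c_2\lag W,D\rag-\cR,
\]
where
\[
\cR=\alpha^2\|Z\|_F^2\Tr W+\alpha\beta\lag W,ZZ^{\top}+Z^{\top}Z\rag+\beta^2\lag W,D\rag\Tr D .
\]
\end{lemma}
\begin{proof}
Write $V(S)=\Phi B-\beta S\Phi^{\top}S$ with $B=(\alpha+\beta)I_p-\alpha S^{\top}S$, and define $B'$ from $S'$ in the same way. For deterministic $U$ of the appropriate size,
\[
\E\,\Phi U\Phi^{\top}=(\Tr U)I_d,\qquad\E\,\Phi^{\top}U\Phi=(\Tr U)I_p,\qquad\E\,\Phi U^{\top}\Phi=U.
\]
Therefore
\begin{align*}
\E\,V(S)V(S')^{\top}&=\Tr(BB')I_d-\beta(S'BS'^{\top}+SB'S^{\top})+\beta^2(\Tr X)X\\
&=rI_d-\alpha^2(d-\|X\|_F^2)I_d-\alpha\beta(2I_d-XX^{\top}-X^{\top}X)-\beta^2\big(dI_d-(\Tr X)X\big).
\end{align*}
Taking $S'=S$ gives the first claim. Hence $\frac12\E\|V(S)-V(S')\|_W^2=\lag W,\,rI_d-\E V(S)V(S')^{\top}\rag$. To finish, substitute
\begin{gather*}
d-\|X\|_F^2=2\Tr D-\|Z\|_F^2,\qquad2I_d-XX^{\top}-X^{\top}X=4D-ZZ^{\top}-Z^{\top}Z,\\
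\lag W,dI_d-(\Tr X)X\rag=\Tr W\Tr D+(d-\Tr D)\lag W,D\rag.\qedhere
\end{gather*}
\end{proof}

The threshold comes from the quadratic form
\begin{equation}\label{eq:g}
\begin{aligned}
g(\alpha,\beta)&:=c_1\big(1+(d-1)\rho\big)+c_2-r\\
&\phantom{:}=(d-1)\big(2\rho\alpha^2+(\rho-1)\beta^2\big)-(p-d-2)(\alpha+\beta)^2 .
\end{aligned}
\end{equation}
It is positive at nonzero points with $\alpha+\beta=0$. On the line $\alpha+\beta=1$, its minimum is $p_*(d,\rho)-p$, attained at
\begin{equation}\label{eq:opt}
\alpha=\frac{\rho-1}{3\rho-1},\qquad\beta=\frac{2\rho}{3\rho-1}.
\end{equation}
Thus $g$ is positive definite if and only if $p<p_*(d,\rho)$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Choose $\alpha,\beta$ as in~\eqref{eq:opt}, and set $V_i=V_\Phi^{\alpha,\beta}(S_i)$ with $\Phi$ Gaussian. Since $\E V_iV_i^{\top}=rI_d$,
\[
\E H_L(V)=\E\lag L,VV^{\top}\rag-r\lag L,SS^{\top}\rag.
\]
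Let $D_{ij}$ be the matrix $D$ of Lemma~\ref{lem:edge} for the pair $(S_i,S_j)$. Because $\alpha,\beta\geq0$, all three terms of $\cR$ are nonnegative.

\emph{The adversary.} For $W\in\cC_\rho$ and $D\succeq0$,
\[
\Tr W\Tr D\leq\big(1+(d-1)\rho\big)\lambda_{\min}(W)\Tr D\leq\big(1+(d-1)\rho\big)\lag W,D\rag.
\]
Since $g(\alpha,\beta)=p_*-p\leq0$, Lemma~\ref{lem:edge} gives
\begin{equation}\label{eq:advbound}
\E H_{L_W}(V)\leq2\sum_{i<j}\big(g(\alpha,\beta)-\beta^2\Tr D_{ij}\big)\lag W_{ij},D_{ij}\rag\leq0 .
\end{equation}

\emph{The original data.} For every $Y\in\RR^{nd\times p}$,
\[
\frac{\lambda_{d+1}(L_M)}{n}\sum_{i<j}\|Y_i-Y_j\|_F^2\leq\lag L_M,YY^{\top}\rag\leq\frac{\lambda_{\max}(L_M)}{n}\sum_{i<j}\|Y_i-Y_j\|_F^2 .
\]
Let $\kappa=(p+d-2)/(2d)$. By~\eqref{eq:ling} and Lemma~\ref{lem:edge} with $W=I_d$,
\begin{equation}\label{eq:basebound}
\E H_{L_M}(V)\leq\frac{2\lambda_{\max}(L_M)}{n}\sum_{i<j}\Big[\Big(dc_1+c_2-\frac r\kappa\Big)\Tr D_{ij}-\beta^2(\Tr D_{ij})^2\Big].
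\end{equation}
From $\alpha+\beta=1$ we get $r=2d\kappa-2(d-1)\alpha(1+\beta)$ and $dc_1+c_2=2d-4(d-1)\alpha\beta$. Hence
\[
r-\kappa(dc_1+c_2)=2(d-1)\alpha\,\big(2\beta(\kappa-1)-\alpha\big).
\]
This is nonnegative. Indeed, $p\geq p_*$ gives $\kappa-1\geq(d-1)\rho\alpha/d\geq\rho\alpha/2$, and $\beta\rho=2\rho^2/(3\rho-1)\geq1$.

Adding~\eqref{eq:advbound} and~\eqref{eq:basebound} now shows that $\E H_L(V)<0$ unless every $\Tr D_{ij}=\frac12\|S_i-S_j\|_F^2$ vanishes. So every second-order critical point is synchronized.\qed

\medskip
Inequality~\eqref{eq:advbound} also proves the first half of Corollary~\ref{cor:graph}. Nonzero elements of $\cC_\rho$ are positive definite, so $\E H_{L_W}(V)<0$ as soon as $S_i\neq S_j$ on some edge.

\subsection{Proof of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:graph}}

Fix $\rho>1$ and $d<p<p_*(d,\rho)$. We first use $\cM=\St(p,d)$ itself as the vertex set and place each vertex $S$ at the point $S$. This is analogous to studying the stability of the identity as a harmonic map~\cite{S75}. We choose weights for which only the span of the fields~\eqref{eq:field} could be unstable, and there stability follows from the positivity of $g$. An exact cubature rule then produces a finite graph.

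Let $\mu$ be the uniform probability measure on $\cM$. A \emph{field} is an element of $L^2(\mu;\RR^{d\times p})$, with norm $\|\cdot\|$. Write $\id(S)=S$ and
\[
\cN=\{S\mapsto SB:\ B\in\RR^{p\times p}\}.
\]

\paragraph{Step 1: infinitesimal edges.}
Draw $S\sim\mu$ and an independent uniform unit vector $u\in\RR^d$. Given these, draw a uniform unit vector $\nu\in\RR^p$ with $S\nu=0$. Put
\[
S_\theta=S+\sin\theta\,u\nu^{\top}-(1-\cos\theta)\,uu^{\top}S\in\cM,\qquad W_u=I_d+(\rho-1)(I_d-uu^{\top})\in\cC_\rho .
\]
The edge $(S,S_\theta)$ moves only the row $u^{\top}S$, which is the direction where its weight $W_u$ is smallest.

Given $u$, the pair $(S,S_\theta)$ is uniformly distributed on the $\Od(p)$-orbit
\[
\{(S,S')\in\cM^2:\ SS'^{\top}=I_d-(1-\cos\theta)uu^{\top}\}.
\]
Swapping the two points preserves this orbit. Hence $(S,S_\theta,u)$ and $(S_\theta,S,u)$ have the same law. For a polynomial field $V$, let $\dot V=\partial_\theta V(S_\theta)|_{\theta=0}$ and
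\[
\cQ_0(V)=d(p-d)\,\E\|\dot V\|_{W_u}^2-(p-d)\|V\|^2 .
\]

\begin{lemma}\label{lem:limit}
(i) For Gaussian $\Phi$, we have $\E_\Phi\cQ_0(V_\Phi^{\alpha,\beta})=d(p-d)\,g(\alpha,\beta)$.

\noindent(ii) If $V\notin\cN$ is a polynomial field with mean zero, then $\cQ_0(V)>0$.
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:edge} to $(S,S_\theta)$ and $W_u$. Here $Z=D=(1-\cos\theta)uu^{\top}$, so $\cR=O(\theta^4)$. Dividing by $\theta^2$ gives $\E_\Phi\|\dot V\|_{W_u}^2=c_1(1+(d-1)\rho)+c_2$. Also $\E_\Phi\|V\|^2=dr$. Now use~\eqref{eq:g}.

(ii) For a scalar polynomial $f$, define $\cA f(S)=-d(p-d)\,\E[\partial_\theta^2f(S_\theta)|_{\theta=0}\mid S]$. By the swapping symmetry, $\cA$ is symmetric in $L^2(\mu)$ and $\lag f,\cA f\rag=d(p-d)\E\dot f^2$. The first two derivatives of $S_\theta$ at zero are $u\nu^{\top}$ and $-uu^{\top}S$. Moreover, $\E uu^{\top}=I_d/d$ and $\E[\nu\nu^{\top}\mid S]=(I_p-S^{\top}S)/(p-d)$. Consequently,
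\[
\cA=(p-d)\sum_{a,k}S_{ak}\partial_{ak}+\sum_{k,l}\pi_{kl}(S)\,\pi_{kl}(\partial)-\sum_{a,k}\partial_{ak}^2,\qquad\pi_{kl}(S)=\sum_aS_{ak}S_{al}.
\]

Consider this expression on homogeneous polynomials of degree $j$ on $\RR^{d\times p}$. The first term is multiplication by $j(p-d)$, and the third lowers the degree. The second is positive semidefinite for the Fischer inner product $(f,h)\mapsto f(\partial)h|_{S=0}$, in which $\pi_{kl}(\partial)$ is the adjoint of multiplication by $\pi_{kl}$.

Let $\cP_j$ be the space of restrictions to $\cM$ of polynomials of degree at most $j$. It is invariant under $\cA$. The map induced on $\cP_j/\cP_{j-1}$ is a quotient of the sum of the first two terms, so its eigenvalues are at least $j(p-d)$. Thus $\cA$ vanishes on constants, equals $p-d$ on linear functions, and is at least $2(p-d)$ on polynomials orthogonal to $\cP_1$.

Applying $\cA$ entrywise, we have
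\[
\cQ_0(V)=\big[\lag V,\cA V\rag-(p-d)\|V\|^2\big]+(\rho-1)\,d(p-d)\,\E\|(I_d-uu^{\top})\dot V\|_F^2 .
\]
Both terms are nonnegative when $V$ has mean zero. If both vanish, then $V$ is linear and $(I_d-uu^{\top})V(u\nu^{\top})=0$ for all unit $u$ and $\nu$. For fixed $\nu$ and $k$, every nonzero vector is then an eigenvector of the linear map $u\mapsto V(u\nu^{\top})e_k$. This map is therefore a scalar, which depends linearly on $\nu$. Hence $V(u\nu^{\top})=u\nu^{\top}B$ for some $B$, and $V\in\cN$.
\end{proof}

\paragraph{Step 2: a polynomial kernel.}
Call a polynomial map $W:\cM\times\cM\to\cC_\rho$ \emph{admissible} if $W(S,S')=W(S',S)$ and
\[
W(QSR,QS'R)=QW(S,S')Q^{\top}\qquad\text{for all }Q\in\Od(d),\ R\in\Od(p).
\]
It defines a bounded self-adjoint operator $(\cL V)(S)=\int W(S,S')(V(S)-V(S'))\,d\mu(S')$, with
\[
\lag V,\cL V\rag=\tfrac12\iint\|V(S)-V(S')\|_{W(S,S')}^2\,d\mu(S)\,d\mu(S').
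\]
The point $S_\circ=[I_d,0]$ is fixed by all pairs $(Q,R)$ with $R=\operatorname{diag}(Q^{\top},Q')$ and $Q'\in\Od(p-d)$. Invariance under these pairs at $S_\circ$, followed by transitivity, yields scalars $\omega$ and $\lambda$ such that
\begin{equation}\label{eq:scalars}
\int W(S,S')\,d\mu(S')=\omega I_d,\qquad\cL\id=\lambda\id .
\end{equation}
Set $\cQ(V)=\lag V,\cL V\rag-\lambda\|V\|^2$. Note that $\cL-\lambda$ vanishes on $\cN$.

\begin{lemma}\label{lem:kernel}
There is an admissible, everywhere positive definite kernel such that:
\begin{enumerate}
\item[(i)] the form $(\alpha,\beta)\mapsto\E_\Phi\cQ(V_\Phi^{\alpha,\beta})$ is positive definite;
\item[(ii)] $\cQ(V)>0$ for every field $V\notin\cN$ with mean zero;
\item[(iii)] $\omega>\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
We smooth the edges of Step 1, and add a small isotropic term to control high frequencies.

Let $\cD=-\sum_{k<l}\xi_{kl}^2$, where $\xi_{kl}$ differentiates along $S\mapsto S(e_ke_l^{\top}-e_le_k^{\top})$. This is the Casimir operator of $\SO(p)$, that is, the Laplacian of the normal metric on $\cM=\SO(p)/\SO(p-d)$. We use its standard properties.
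\begin{itemize}
\item Its eigenspaces are finite-dimensional, consist of polynomials, and are invariant under $S\mapsto QSR$. They are preserved by every bounded operator that commutes with the translations $S\mapsto SR$.
\item Its eigenvalues have the form $\sum_iw_i(w_i+p-2i)$ for highest weights $w$ of $\SO(p)$. The smallest nonzero one is $p-1$, which is its value on linear functions.
\item Its heat kernel is strictly positive, and the eigenfunction expansion of that kernel converges uniformly at each positive time.
\end{itemize}
In particular, $\cQ_1(V):=\lag V,\cD V\rag-(p-1)\|V\|^2$ is nonnegative on polynomial fields with mean zero.

Since $g$ is positive definite, Lemma~\ref{lem:limit}(i) lets us fix $\epsilon\in(0,1)$ such that $\E_\Phi(\cQ_0+\epsilon\cQ_1)(V_\Phi^{\alpha,\beta})$ is positive definite in $(\alpha,\beta)$. Let $\cF$ be the finite-dimensional space of fields whose entries lie in the sum of the eigenspaces of $\cD$ with eigenvalue at most $\Gamma$. Fix $\Gamma\geq4p/\epsilon$ so large that $\cF$ contains all fields of degree at most two.

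For $0<t\leq1/\Gamma$, let $h_t$ be the heat kernel at time $t$, truncated at an eigenvalue above $\Gamma$ that is large enough to keep $h_t>0$. For an integer $q$, let $k_q(S,T)$ be the multiple of $(d+\lag S,T\rag)^q$ that integrates to one in $S$. It is nonnegative and concentrates at $S=T$ as $q\to\infty$. With $(T,T_\theta,u)$ distributed as in Step 1, define
\[
W(S,S')=\frac\epsilon t\,h_t(S,S')\,I_d+\frac{2d(p-d)}{\theta^2}\,\E\big[k_q(S,T)\,k_q(S',T_\theta)\,W_u\big].
\]
This kernel is polynomial and positive definite, and it takes values in the convex cone $\cC_\rho$. The swapping symmetry and the invariance of the construction make it admissible.

Let $q\to\infty$, and then $\theta,t\to0$. For $V\in\cF$,
\[
\lag V,\cL V\rag\ \longrightarrow\ \epsilon\lag V,\cD V\rag+d(p-d)\,\E\|\dot V\|_{W_u}^2 .
\]
Taking $V=\id$, for which $\|V\|^2=d$ and $\|\dot V\|_{W_u}^2=1$, gives $\lambda\to\epsilon(p-1)+p-d<2p$. Hence $\cQ\to\cQ_0+\epsilon\cQ_1$ on $\cF$. Let $\cF'$ be the orthogonal complement in $\cF$ of the constants and $\cN$. By Lemma~\ref{lem:limit}(ii), the limit form is positive definite on $\cF'$. As $\cF$ is finite-dimensional, we can fix $q,\theta,t$ so that (i) holds, $\lambda<2p$, and $\cQ$ is positive definite on $\cF'$.

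For $V\perp\cF$, the first term of $W$ alone gives
\begin{equation}\label{eq:high}
\lag V,\cL V\rag\geq\epsilon\,\frac{1-e^{-t\Gamma}}{t}\|V\|^2\geq\frac{\epsilon\Gamma}{2}\|V\|^2\geq2p\|V\|^2 .
\end{equation}
The operator $\cL$ commutes with the translations $S\mapsto SR$, so it preserves $\cF$. The space of mean-zero fields is $\cN\oplus\cF'\oplus\cF^{\perp}$, and these summands are therefore orthogonal for $\cQ$. This proves (ii).

Finally, choose a nonzero $V\perp\cF$ that is orthogonal to all polynomial fields of degree at most $\deg W$. Then $\cL V=\omega V$, so~\eqref{eq:high} gives $\omega\geq2p>\lambda$.
\end{proof}

\paragraph{Step 3: all tangent directions.}
Fix this kernel. Let $\cT$ be the space of fields $V$ such that $V(S)$ is tangent at $S$ for almost every $S$.

\begin{lemma}\label{lem:tangent}
We have $\cQ\geq0$ on $\cT$, with equality only for $V(S)=S\Omega$ with $\Omega$ skew-symmetric.
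\end{lemma}
\begin{proof}
The group $\Od(d)\times\Od(p)$ acts on fields by $V(S)\mapsto Q^{\top}V(QSR)R^{\top}$, preserving $\cT$ and $\cQ$. It acts on matrices by $\Phi\mapsto Q^{\top}\Phi R^{\top}$, and each map $\Phi\mapsto V_\Phi^{\alpha,\beta}$ is equivariant.

These are the only equivariant linear maps from $\RR^{d\times p}$ to continuous tangent fields. Indeed, such a map is determined by its values at $S_\circ$. Write $\Phi=[\Phi_1,\Phi_2]$ with $\Phi_1$ square. Evaluation at $S_\circ$ gives a linear map commuting with $[\Phi_1,\Phi_2]\mapsto[Q\Phi_1Q^{\top},Q\Phi_2Q']$. The choice $Q=I$, $Q'=-I$ separates the two blocks. On the second block the map is a scalar. On the first it is a combination of $\Phi_1$, $\Phi_1^{\top}$ and $(\Tr\Phi_1)I_d$, and tangency leaves only multiples of $\Phi_1-\Phi_1^{\top}$. All these possibilities are realized by
\[
V_\Phi^{\alpha,\beta}(S_\circ)=[\,\beta(\Phi_1-\Phi_1^{\top}),\ (\alpha+\beta)\Phi_2\,].
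\]

Let $\cT_0=\{V_\Phi^{1,0}+V_\Psi^{0,1}:\Phi,\Psi\in\RR^{d\times p}\}$. On $\cT$, the form $\cQ$ is represented by the self-adjoint operator $\Proj\circ(\cL-\lambda)$. This operator is equivariant and preserves continuity, so by the previous paragraph it maps $\cT_0$ into itself. Thus $\cT_0$ and its orthogonal complement $\cT_1$ in $\cT$ are orthogonal for $\cQ$.

Every invariant bilinear form on $\RR^{d\times p}$ is a multiple of the inner product. So there is a symmetric $2\times2$ matrix $\gamma$ with
\[
\cQ(V_\Phi^{1,0}+V_\Psi^{0,1})=\gamma_{11}\|\Phi\|_F^2+2\gamma_{12}\lag\Phi,\Psi\rag+\gamma_{22}\|\Psi\|_F^2 .
\]
Lemma~\ref{lem:kernel}(i) says that $\gamma$ is positive definite. Hence $\cQ$ is positive definite on $\cT_0$.

If $V\in\cT_1$, then $\int\lag V(S),\Phi\rag\,d\mu=\lag V,V_\Phi^{1/2,1/2}\rag=0$ for every $\Phi$, so $V$ has mean zero. By Lemma~\ref{lem:kernel}(ii), $\cQ(V)\geq0$, with equality only if $V(S)=SB$. Such a field is tangent only when $B$ is skew-symmetric.
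\end{proof}

\paragraph{Step 4: a finite graph.}
Let $\ell\geq1$ bound the degree of $W$ in each variable. By Carath\'eodory's theorem, there are points $S_1,\dots,S_N\in\cM$ and masses $m_i>0$ with $\sum_im_if(S_i)=\int f\,d\mu$ for all $f\in\cP_{2\ell+4}$. Define
\[
W_{ij}=m_im_jW(S_i,S_j)\in\cC_\rho .
\]
The configuration $(S_i)$ is not synchronized because $\sum_im_iS_i=0$. It has rank $p$ because $\sum_im_iS_i^{\top}S_i=(d/p)I_p$. By~\eqref{eq:scalars}, $(L_WS)_i=\lambda m_iS_i$. It is therefore critical, with Hessian
\[
H_{L_W}(V)=(\omega-\lambda)\sum_im_i\|V_i\|_F^2-\sum_{i,j}m_im_j\lag V_i,W(S_i,S_j)V_j\rag .
\]

Consider the fields $U(S)=\Proj_S(Y(S))$, where $Y$ is a polynomial field of degree at most $\ell$. They are tangent and have degree at most $\ell+2$. Given a tangent vector $(V_i)$, write $V_i=U(S_i)+Z_i$, where $U$ is such a field and $(Z_i)$ is orthogonal to all of them in the $m$-weighted inner product.

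Each $Z_i$ is tangent, so $\sum_jm_j\lag Y(S_j),Z_j\rag=0$ for every $Y$ of degree at most $\ell$. Taking $Y=W(S_i,\cdot)\,e_ae_k^{\top}$ gives $\sum_jm_jW(S_i,S_j)Z_j=0$ for all $i$. Exactness of the cubature rule now yields
\[
H_{L_W}(V)=\cQ(U)+(\omega-\lambda)\sum_im_i\|Z_i\|_F^2 .
\]
By Lemmas~\ref{lem:kernel}(iii) and~\ref{lem:tangent}, this is nonnegative and vanishes only on global rotations. So $(S_i)$ is a nondegenerate local minimizer of $E_W$.

For $n>N$, join each new vertex $j$ to vertex $1$ with weight $I_d$, and put $S_j=S_1$. This preserves criticality and adds $\|V_j-V_1\|_F^2$ to the Hessian, so the minimizer stays nondegenerate. The graph is connected, which completes the proof of Corollary~\ref{cor:graph}. Lemma~\ref{lem:transfer} gives Theorem~\ref{thm:main}(b) with $n_0=N$.\qed

\subsection{Proof of Theorem~\ref{thm:unres}}

A singular weight can tie together part of two frames $S_i,S_j$ and leave the rest free. We use such ties to build a configuration whose only unpenalized deformations are affine. The argument borrows affine rigidity and the exclusion of affine flexes by quadrics from rigidity theory~\cite{C82,CKS15}. Antipodal configurations also underlie the Max-Cut example of~\cite{OSV22}.

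Read the indices of $e_k\in\RR^p$ modulo $p$, and note that $p\geq3$. A \emph{cyclic frame} is an element of $\St(p,d)$ whose $a$-th row is $s_ae_{k+\eta a}^{\top}$. Here $k\in\mathbb{Z}_p$, $\eta=\pm1$, and the sign $s_a=\pm1$ depends only on the parity of $a$. There are $8p$ cyclic frames, and they are closed under negation.

Call two vectors in $\{\pm e_k\}$ \emph{adjacent} if their indices differ by $\pm1$. This defines a connected graph. For every $a<d$ and every adjacent pair $(v,w)$, some cyclic frame has rows $a$ and $a+1$ equal to $(v,w)$. In particular, every $\pm e_k$ occurs in every row.

For $N\geq8p$, let $S_1,\dots,S_N$ be a list of cyclic frames that contains each of them at least once. Let $m_i\geq1$ be $N$ divided by the number of copies of $S_i$, so that $\sum_im_iS_i=0$. Let $\Pi_{ij}$ be the orthogonal projector onto $\{u\in\RR^d:u^{\top}S_i=u^{\top}S_j\}$. Then $E_\Pi(S)=0$.

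\begin{lemma}\label{lem:affine}
If $Y\in\RR^{Nd\times p}$ satisfies $E_\Pi(Y)=0$, then $Y_i=S_iB+\Phi$ for some $B\in\RR^{p\times p}$ and $\Phi\in\RR^{d\times p}$.
\end{lemma}
\begin{proof}
Consider one column of $Y$, with blocks $y_i\in\RR^d$. By assumption, $u^{\top}y_i=u^{\top}y_j$ whenever $u^{\top}S_i=u^{\top}S_j$. Taking $u=e_a$ shows that the $a$-th entry of $y_i$ is a function $f_a$ of the $a$-th row of $S_i$.

Let $v,w$ be adjacent. Frames whose rows $a,a+1$ are $(v,w)$ and $(w,v)$ agree in the direction $u=e_a+e_{a+1}$. Hence
\[
f_a(v)-f_{a+1}(v)=f_a(w)-f_{a+1}(w).
\]
By connectivity, all the $f_a$ differ from one function $f$ by constants. Frames whose first two rows are $(v,w)$ and $(-w,-v)$ agree in the direction $u=e_1-e_2$. Hence $f(v)+f(-v)=f(w)+f(-w)$, and the even part of $f$ is constant. An odd function on $\{\pm e_k\}$ is the restriction of a linear one. So $y_i=S_ib+\phi$ for some $b\in\RR^p$ and $\phi\in\RR^d$.
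\end{proof}

\begin{lemma}\label{lem:core}
Let $W_{ij}=m_im_jI_d+t\,\Pi_{ij}$ with $t$ sufficiently large. Then $S$ is a local minimizer of $E_W$, and every null vector of its Hessian has the form $V_i=S_iB$.
\end{lemma}
\begin{proof}
For feasible $Y$,
\begin{equation}\label{eq:diff}
E_W(Y)-E_W(S)=t\,E_\Pi(Y)-\Big\|\sum_im_iY_i\Big\|_F^2 .
\end{equation}
Below, $C$ denotes constants independent of $t$ and $Y$. Let $Z$ be the component of $Y$ orthogonal to the kernel of the quadratic form $E_\Pi$. By Lemma~\ref{lem:affine},
\[
Y_i=S_iB+\Phi+Z_i,\qquad\|Z\|_F^2\leq C\,E_\Pi(Y).
\]

Fix a row index $a$. For each $k$, choose $i$ such that row $a$ of $S_i$ is $e_k^{\top}$, and choose $i'$ with $S_{i'}=-S_i$. The $a$-th rows of $Y_i$ and $Y_{i'}$ are unit vectors, so their sum is orthogonal to their difference. With $v_k=\frac12(Y_i-Y_{i'})^{\top}e_a$, this reads
\[
e_a^{\top}(2\Phi+Z_i+Z_{i'})\,v_k=0 .
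\]
When $Y$ is near $S$, the matrix $[v_1,\dots,v_p]$ is near $I_p$. It follows that $\|\Phi\|_F\leq C\|Z\|_F$. Since $\sum_im_iY_i=\sum_im_i(\Phi+Z_i)$, there is a constant $C_0$ such that
\begin{equation}\label{eq:mean}
\Big\|\sum_im_iY_i\Big\|_F^2\leq C_0\,E_\Pi(Y)
\end{equation}
for all feasible $Y$ near $S$. For $t>C_0$, equation~\eqref{eq:diff} shows that $S$ is a local minimizer.

Both sides of~\eqref{eq:mean} are squared norms of linear maps that vanish at $S$. Expanding along feasible curves therefore shows that~\eqref{eq:mean} also holds for tangent vectors $V$, and that $H_{L_W}(V)=tE_\Pi(V)-\|\sum_im_iV_i\|_F^2$. If this is zero, then $E_\Pi(V)=0$ and $\sum_im_iV_i=0$. By Lemma~\ref{lem:affine}, $V_i=S_iB$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:unres}(a)]
Take $N=n$ in Lemma~\ref{lem:core}. The noiseless complete instance has weight $I_d$ on every pair, and the adversary adds $W_{ij}-I_d\succeq0$. The resulting local minimizer $S$ is not synchronized, so it is spurious.
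\end{proof}

A null vector $SB$ is tangent exactly when $S_i(B+B^{\top})S_i^{\top}=0$ for all $i$. To obtain nondegeneracy, we add frames until these equations force $B+B^{\top}=0$. Each frame contributes $d(d+1)/2$ equations, and the next lemma wastes very few of them.

\begin{lemma}\label{lem:tiles}
There are $K\leq(p+d/2)^2/(d(d+1))$ frames $T_1,\dots,T_K\in\St(p,d)$ with the following property. If a symmetric $G\in\RR^{p\times p}$ satisfies $TGT^{\top}=0$ for every cyclic frame $T$ and for $T=T_1,\dots,T_K$, then $G=0$.
\end{lemma}
\begin{proof}
Let $U_i$ be the cyclic frame with rows $e_{i+1}^{\top},\dots,e_{i+d}^{\top}$. For a pair $(i,j)$, choose one frame whose row space contains the rows of $U_i+U_j$, and another whose row space contains the rows of $U_i+U_{j+1}$. The equations for these two frames and for the cyclic frames imply that $U_iGU_j^{\top}$ and $U_iGU_{j+1}^{\top}$ are skew-symmetric. Thus the $d\times(d+1)$ tile $z_{a,b}=G_{i+a,j+b}$ satisfies
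\[
z_{a,b}=-z_{b,a},\qquad z_{a,b+1}=-z_{b,a+1}\qquad(1\leq a,b\leq d).
\]

Call $b-a$ the offset of $z_{a,b}$. Setting $a=b$ shows that entries of offsets $0$ and $1$ vanish. By the first relation, an entry of offset $\delta<0$ is the negative of one of offset $-\delta$. By the second, an entry of offset $\delta\geq2$ is the negative of one of offset $2-\delta$. Repeating these moves ends at offset $0$ or $1$. So two frames force the whole tile to vanish.

Now take $i=0,d,2d,\dots$ with $i<p$, and consider rows $i+1,\dots,i+d$ of $G$. Their entries in columns $i+1,\dots,i+d$ vanish because $U_iGU_i^{\top}=0$. Columns $i+d+1,\dots,p$, if there are any, are covered by $\lceil(p-i-d)/(d+1)\rceil\leq(p-i)/(d+1)$ tiles. This covers the upper triangle of $G$. With $J=\lceil p/d\rceil$, the number of frames used is at most
\[
\frac2{d+1}\sum_{h=0}^{J-1}(p-hd)=\frac{2J(p+d/2)-dJ^2}{d+1}\leq\frac{(p+d/2)^2}{d(d+1)}.\qedhere
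\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:unres}(b)]
Take the frames $T_k$ from Lemma~\ref{lem:tiles}, and apply Lemma~\ref{lem:core} with $N=n-K\geq8p$. Every signed basis vector occurs in every row position among the $S_j$. Hence $T_k=\sum_{j\leq N}C_{kj}S_j$ for some nonnegative diagonal matrices $C_{kj}$. On $\St(p,d)^n$, consider
\[
\widetilde E(Y)=E_W(Y_1,\dots,Y_N)+\epsilon\sum_{k=1}^K\Big\|Y_{N+k}-\sum_{j\leq N}C_{kj}Y_j\Big\|_F^2 .
\]
Expanding the squares shows that $\widetilde E=E_{\widetilde W}+\text{constant}$, where
\[
\widetilde W_{ij}=W_{ij}-\epsilon\sum_kC_{ki}C_{kj}\quad(i<j\leq N),\qquad\widetilde W_{j,N+k}=\epsilon\,C_{kj}\quad(j\leq N),
\]
and the weights between new vertices are zero. All these matrices are symmetric. Since $W_{ij}\succeq I_d$, they are positive semidefinite for small $\epsilon>0$.

The added squares vanish at $(S_1,\dots,S_N,T_1,\dots,T_K)$. This point is therefore a local minimizer. It has rank $p$ and is not synchronized. By Lemma~\ref{lem:core}, a null vector of its Hessian satisfies $V_j=S_jB$ for $j\leq N$, and the added squares force
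\[
V_{N+k}=\sum_jC_{kj}V_j=T_kB .
\]
Tangency and Lemma~\ref{lem:tiles} give $B+B^{\top}=0$. The minimizer is thus nondegenerate, and Lemma~\ref{lem:transfer} provides the adversary.

Finally, put $\delta=d(d+1)$. If $p\leq\sqrt{\delta n}-5\delta$, then $\delta n\geq(p+d/2+4\delta)^2\geq(p+d/2)^2+8\delta p$, which is~\eqref{eq:count}.
\end{proof}

\end{document}
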